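# On Recovering the Covariate Distribution from Identification Regions for Regression Under Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schollmeyer and Augustin distinguish two identification regions for linear regression with interval outcomes, the *Sharp Marrow Region (SMR)* and the *Sharp Collection Region (SCR)*. We ask whether the distribution of the covariates can be read off from these regions. We work at the population level, with finite second moments and continuous conditional expectations of the bounds.

Let the data be the intervals predicted by a convex body $E$ of parameters, and consider covariate distributions that give no mass to hyperplanes. We show that every strictly convex zonoid then occurs as SCR, up to translation and dilation. The distribution that produces it is always unique if and only if $E-E$ is an ellipsoid, or there is one covariate and $E-E$ is smooth.

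Three consequences follow for one covariate. If SMR is a smooth convex body, then SMR and the shape of SCR determine the covariate distribution. Repeated estimation and prediction has a limit shape, and this gives a bijection between atomless covariate distributions and shapes of strictly convex, centrally symmetric bodies. Finally, if $Z$ is a convex body symmetric about the origin, every pair $(E,Z)$ of convex bodies with $E\subseteq\frac34Z$ is a limit of pairs (SMR, SCR), and the constant $\frac34$ is best possible.

**Keywords:** partial identification, interval data, sharp identification regions, best linear predictor, zonoids, limit shapes, characterization of ellipsoids.

## 1 Introduction

If the outcome of a regression is only known to lie in an interval, a cautious analysis returns a set of parameters. There are two natural choices. One may keep the linear functions that run between the conditional expectations of the bounds [12], or one may collect the best linear predictors of all outcomes compatible with the bounds [1]. The two are contrasted in [15]. Schollmeyer and Augustin [18] call them SMR and SCR and study their geometry in the case of one covariate.

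Two observations in [18] are our starting point. First, the regions seem to be only loosely coupled: SMR can be shrunk almost at will while SCR hardly moves [18, Proposition 4.3]. Second, if one predicts intervals from SCR and estimates again, the region generally grows, and it keeps growing under repetition [18, Figure 5]. The enlargement is produced by the distribution of the covariates, which we call the *design*. This suggests a question: **can the design be recovered from the way in which SCR enlarges SMR, or even from the shape that remains after many repetitions?**

The answer to the first part depends on the dimension. Fix the intervals predicted by a convex body $E$, and consider designs that give no mass to hyperplanes. These designs produce every shape of a strictly convex zonoid. With one covariate, each shape comes from exactly one design if and only if $E-E$ is smooth. With several covariates, this holds if and only if $E-E$ is an ellipsoid (Theorem 4.1). We answer the second part for one covariate, the setting of [18]: among designs with at least three support points, the limit shape determines the design (Theorem 5.2).

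The existing literature, as far as we know, goes in the other direction, from the distribution to the region. The support function of SCR and the influence of the design on its faces and kinks are studied in [1, 2]; see also the survey [14]. That zonoids occur as collection regions when design and data may both be chosen is discussed in [18, Section 4].

The closest inverse result is that of Koshevoy and Mosler [8], who show that the lift zonoid determines a distribution. SCR is a weighted lift zonoid distorted by the inverse of the moment matrix. That matrix is unknown, and finding it is the whole difficulty. It solves an equation resembling those of Lewis [9] and Tyler [19] (see also [10]), but with an arbitrary norm in the denominator. The contrast between the plane and higher dimensions recalls Kakutani's characterization of Euclidean spaces [6], which we do not use.

Section 2 fixes the notation. Section 3 derives the matrix equation and shows that it has a solution, and Section 4 settles uniqueness. Section 5 treats repeated estimation and prediction, Section 6 the constant $\frac34$, and Section 7 names what remains open.

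## 2 Basic Definitions

Let $d\ge2$ be the number of parameters, so that there are $d-1$ covariates and an intercept. The regressor takes values in $\mathcal X=\{x\in\mathbb R^d\mid x_1=1\}$. We write $|\cdot|$ for the Euclidean norm and $\mathrm I$ for the identity matrix.

**Definition 1** *A **design** is a probability measure $\mu$ on $\mathcal X$ for which $\Sigma=\Sigma_\mu=\int xx^\top d\mu$ is finite and invertible. A measure is **diffuse** if it gives no mass to any linear hyperplane of $\mathbb R^d$.*

For $d=2$, a diffuse design is an atomless distribution with finite variance.

Both regions depend on the observed bounds only through their conditional expectations. By *data* we therefore mean a pair $\underline m\le\overline m$ of continuous, square integrable functions on the support of $\mu$. Then

$$SMR=\{\beta\mid \underline m(x)\le x\cdot\beta\le\overline m(x)\text{ for all }x\in\operatorname{supp}\mu\},$$

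$$SCR=\Big\{\Sigma^{-1}\!\int x\,m(x)\,d\mu\ \Big|\ m\text{ measurable},\ \underline m\le m\le\overline m\Big\}.$$

A *convex body* $E$ is a compact convex set with interior points, and $h_E(u)=\max_{\beta\in E}u\cdot\beta$ is its support function. It is *smooth* if every boundary point has only one outer unit normal. Two bodies have the same *shape* if one is a translate of a positive multiple of the other. Convergence of sets refers to the Hausdorff distance.

We use the following standard facts (see [17, Section 3.5]).

- A zonoid centered at the origin has support function $h_Z(u)=\int|u\cdot v|\,d\nu(v)$ for a unique finite even measure $\nu$ on the unit sphere, its *generating measure*. This measure depends weakly continuously on $Z$.
- The face of $Z$ with normal $u$ is a translate of the zonoid generated by the restriction of $\nu$ to $u^\perp$. Hence $Z$ is a strictly convex body exactly when $\nu$ is nonzero and diffuse.
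- In the plane, every centrally symmetric convex body is a zonoid. It is smooth exactly when $\nu$ has full support.

For nonnegative $f\in L^2(\mu)$, let $Z[f]$ be the zonoid with support function

$$h_{Z[f]}(u)=\int|u\cdot\Sigma^{-1}x|\,f(x)\,d\mu(x).$$

Pointwise maximization over $m$ gives the known formula [1, 2]

$$SCR=\Sigma^{-1}\!\int x\,\frac{\underline m+\overline m}{2}\,d\mu\;+\;Z\Big[\frac{\overline m-\underline m}{2}\Big].\tag{1}$$

**Definition 2** *For a convex body $E$, the **predicted data** $PR(E)$ are $\underline m(x)=-h_E(-x)$ and $\overline m(x)=h_E(x)$. Their collection region under the design $\mu$ is denoted by $T_\mu E$. We put*

$$K=\tfrac12(E-E),\qquad \|x\|=h_K(x).$$

The norm $\|x\|$ is half the width of the interval predicted at $x$, so $T_\mu E$ is a translate of $Z[\|\cdot\|]$. If $\mu$ has full support, the marrow region of $PR(E)$ is $E$, because the directions of $\pm\mathcal X$ are dense in the sphere. In that case $T_\mu$ maps SMR to SCR.

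## 3 A Matrix Equation for the Design

Fix $E$, and let $Z$ be a centered zonoid with interior points and generating measure $\nu$. For positive definite $S$ put

$$N(S)=\int\frac{vv^\top}{\|Sv\|}\,d\nu(v).$$

We consider the equation

$$N(S)=\lambda S^{-1},\qquad\lambda>0.\tag{2}$$

If $S$ is a solution, then so is every positive multiple of $S$, with the same $\lambda$.

**Lemma 3.1**

*(i) If $T_\mu E$ is a translate of $Z/\lambda$, then $\Sigma_\mu$ solves (2). Different designs for which $T_\mu E$ has the shape of $Z$ have non-proportional moment matrices.*

*(ii) If $\nu$ is diffuse and $S$ solves (2), then there is a diffuse design $\mu$ such that $\Sigma_\mu$ is a multiple of $S$ and $T_\mu E$ is a translate of $Z/\lambda$. If $\nu$ has full support, or a positive continuous density, then so has $\mu$.*

**Proof:** (i) By (1) and the uniqueness of generating measures,

$$\int g(\Sigma^{-1}x)\,\|x\|\,d\mu(x)=\frac1\lambda\int g\,d\nu$$

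for every even Borel function $g\ge0$ that is homogeneous of degree one. Hence, for even Borel $f\ge0$ homogeneous of degree two,

$$\int f\,d\mu=\frac1\lambda\int\frac{f(\Sigma v)}{\|\Sigma v\|}\,d\nu(v).\tag{3}$$

Taking $f(x)=(u\cdot x)^2$ gives $\lambda\Sigma=\Sigma N(\Sigma)\Sigma$, which is (2). Every nonnegative Borel function on $\mathcal X$ extends to such an $f$. So (3) shows that two designs with proportional moment matrices are proportional measures, and therefore equal.

(ii) Let $\mu$ be the image of the measure $\lambda^{-1}(Sv)_1^2\|Sv\|^{-1}d\nu(v)$ under the map $v\mapsto Sv/(Sv)_1$, which is defined $\nu$-almost everywhere. Rescale $S$ so that $\mu$ has mass one. Then (3) holds with $S$ in place of $\Sigma$, and so $\Sigma_\mu=\lambda^{-1}SN(S)S=S$. The choice $f(x)=|u\cdot S^{-1}x|\,\|x\|$ gives $Z[\|\cdot\|]=Z/\lambda$. Diffuseness, support and density carry over under this central projection. ∎

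Formula (3) also shows that null sets of $\mu$ and $\nu$ correspond when $x$ is matched with the line through $\Sigma^{-1}x$. In particular, $T_\mu E$ is strictly convex for every diffuse design.

**Proposition 3.2** *If $\nu$ is diffuse, then (2) has a solution.*

**Proof:** Let $\Delta$ be the compact convex set of positive semidefinite matrices of trace one. For $S\in\Delta$ put

$$G(S)=\int\frac{S^{1/2}vv^\top S^{1/2}}{\|Sv\|}\,d\nu(v).$$

Since $\nu$ is diffuse, $Sv\ne0$ almost everywhere. The integrand is positive semidefinite with trace at most $|Sv|/\|Sv\|$, which is bounded. By dominated convergence, $G$ is continuous on all of $\Delta$.

Apply Brouwer's theorem to the map that sends $S$ to the point of $\Delta$ nearest to $S-G(S)$ in the Frobenius norm. A fixed point $S$ satisfies $\operatorname{tr}(G(S)(S'-S))\ge0$ for all $S'\in\Delta$. If $\lambda$ is the least eigenvalue of $G(S)$, this gives

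$$\lambda\ \ge\ \operatorname{tr}(G(S)S)=\int\frac{|Sv|^2}{\|Sv\|}\,d\nu>0.$$

So $G(S)$ is invertible. Its range lies in that of $S$, so $S$ is positive definite. The positive semidefinite matrix $G(S)-\lambda\mathrm I$ satisfies $\operatorname{tr}((G(S)-\lambda\mathrm I)S)\le0$ and therefore vanishes. This is (2). ∎

## 4 When the Shape of SCR Determines the Design

**Theorem 4.1** *Let $E\subseteq\mathbb R^d$ be a convex body. The mapping*

$$\mu\longmapsto\text{shape of }T_\mu E$$

*takes the diffuse designs onto the shapes of strictly convex zonoids. It is one-to-one if and only if $E-E$ is an ellipsoid, or $d=2$ and $E-E$ is smooth.*

Surjectivity follows from Lemma 3.1 and Proposition 3.2. The statement on injectivity consists of Propositions 4.3, 4.4 and 4.7 below.

### 4.1 One Covariate

The next proof uses the fact that a supporting functional decreases along the unit circle of a normed plane as one moves away from its point of contact. This is a relative of the monotonicity lemma of Minkowski geometry [13].

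**Lemma 4.2** *Let $d=2$, and let $\mu\ne\mu'$ be designs such that $T_\mu E$ and $T_{\mu'}E$ have the same shape. If $\mu$ has at least three support points, then there is $\ell\in K$ with $\|x\|=|\ell\cdot x|$ for $\mu$-almost all $x$.*

**Proof:** Let $\nu$ generate the common shape. By Lemma 3.1, the moment matrices $\Sigma,\Sigma'$ are non-proportional solutions of (2), with constants $\lambda,\lambda'$. Diagonalize them simultaneously:

$$\Sigma=b_1b_1^\top+b_2b_2^\top,\qquad\Sigma'=a_1b_1b_1^\top+a_2b_2b_2^\top,\qquad0<a_1<a_2.$$

Put $e_i=b_i/\|b_i\|$ and choose $\ell_i\in K$ with $\ell_i\cdot e_i=1$. For $v$ on the unit circle put

$$\xi_i=b_i\cdot v,\qquad\varepsilon_i=\operatorname{sgn}\xi_i,\qquad z=\frac{\Sigma v}{\|\Sigma v\|},\qquad z'=\frac{\Sigma'v}{\|\Sigma'v\|}.$$

Equation (2) gives

$$\int\xi_i\,(z-z')\,d\nu=(\lambda-\lambda')\,b_i.\tag{4}$$

If $\xi_1\xi_2=0$, then $z=z'$. Otherwise, the identities

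$$\Sigma v=(1-a_1/a_2)\xi_1b_1+\Sigma'v/a_2,\qquad\Sigma'v=(a_2-a_1)\xi_2b_2+a_1\Sigma v$$

show that

$$z=\alpha\varepsilon_1e_1+\gamma z',\qquad z'=\alpha'\varepsilon_2e_2+\gamma'z\tag{5}$$

with positive coefficients. The triangle inequality gives $\alpha\ge|1-\gamma|$ and $\alpha'\ge|1-\gamma'|$. Consequently

$$\begin{aligned}\varepsilon_1\,\ell_1\cdot(z-z')&=\alpha-(1-\gamma)\,\varepsilon_1\,\ell_1\cdot z'\ \ge0,\\ \varepsilon_2\,\ell_2\cdot(z'-z)&=\alpha'-(1-\gamma')\,\varepsilon_2\,\ell_2\cdot z\ \ge0.\end{aligned}\tag{6}$$

Multiply these by $|\xi_1|$ and $|\xi_2|$, respectively, and integrate. By (4), the first gives $\lambda\ge\lambda'$ and the second gives $\lambda'\ge\lambda$. So both lines of (6) are equalities for almost all $v$ with $\xi_1\xi_2\ne0$. For such $v$ we obtain

$$\ell_1\cdot z=\ell_1\cdot z'=\pm1\qquad\text{and}\qquad\alpha'=|1-\gamma'|.$$

Such a $v$ exists, since $\mu$ has at least three support points. Applying $\ell_1$ to the second equation in (5) then gives $|\ell_1\cdot e_2|=1$. If $\xi_1\xi_2=0$, then $z\in\{\pm e_1,\pm e_2\}$. Thus $|\ell_1\cdot z|=1$ almost everywhere, and $\ell=\ell_1$ has the required property. ∎

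**Proposition 4.3** *Let $d=2$. If $K$ is smooth and $\mu$ has at least three support points, then no other design gives the shape of $T_\mu E$. If $K$ is not smooth, then there are two different diffuse designs whose regions are translates of each other.*

**Proof:** The equality $\|x\|=|\ell\cdot x|$ says that $x$ or $-x$ is an outer normal of $K$ at $\ell$. For smooth $K$ this confines $x$ to one line, which is impossible for a design. So the first statement follows from Lemma 4.2.

If $K$ has a corner $\ell$, then $\|x\|=\ell\cdot x$ on an open cone $\Gamma$. Replacing $\ell$ by $-\ell$ if necessary, we may assume that $\Gamma$ meets $\mathcal X$. Take a diffuse design $\mu$ with compact support in $\Gamma$, and let $Z=Z[\|\cdot\|]$. Writing $v=\Sigma^{-1}x$, we have

$$N(S)=\int vv^\top\frac{\ell\cdot x}{\|Sv\|}\,d\mu(x).$$

For vectors $a$ near $\Sigma\ell$, define $S_a$ by

$$S_a^{-1}=\int vv^\top\frac{\ell\cdot x}{a\cdot v}\,d\mu(x).$$

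Then $S_{\Sigma\ell}=\Sigma$ and $S_a^{-1}a=\int v\,(\ell\cdot x)\,d\mu=\ell$. For $a$ close enough to $\Sigma\ell$, we have $S_av\in\Gamma$ on the support, so $\|S_av\|=\ell\cdot S_av=a\cdot v$. Hence $N(S_a)=S_a^{-1}$. If $a$ is not parallel to $\Sigma\ell$, then $S_a$ is not proportional to $\Sigma$, and Lemma 3.1 provides the second design. ∎

### 4.2 Several Covariates

**Proposition 4.4** *If $K$ is an ellipsoid, then different diffuse designs give different shapes $T_\mu E$.*

**Proof:** Write $\|x\|^2=x\cdot Qx$, and let $S,S'$ solve (2) with constants $\lambda,\lambda'$. By the Cauchy–Schwarz inequality,

$$\lambda\operatorname{tr}(QS')=\int\frac{Sv\cdot QS'v}{\|Sv\|}\,d\nu\le\int\|S'v\|\,d\nu=\lambda'\operatorname{tr}(QS').$$

By symmetry $\lambda=\lambda'$, so equality holds and almost every $v$ is an eigenvector of $S^{-1}S'$. Since $\nu$ is diffuse, $S^{-1}S'$ is a multiple of $\mathrm I$. Now apply Lemma 3.1. ∎

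For the converse we fix two matrices and look for a measure $\nu$ for which both solve (2). This problem is linear in $\nu$, so it can only be obstructed by a separating functional. We will show that such functionals impose a differential equation on the norm, and that only Euclidean norms satisfy it.

**Lemma 4.5** *A normed plane that is not Euclidean has a basis $p,q$ such that $\eta(c)=\|p+cq\|$ satisfies no equation*

$$m(c)\,\eta'(c)=r(c)\,\eta(c)\quad\text{for almost all }c>0\tag{7}$$

*with real polynomials $m,r$, where $m\ne0$ and $\deg m\le3$.*

**Proof:** Suppose that every basis admits such an equation. Fix a basis $b,b'$ and put $f(t)=\|b+tb'\|$. For $R>0$ take $p=b-Rb'$ and $q=b+Rb'$. Then $\eta(c)=(1+c)f(t)$ with $c=(R+t)/(R-t)$, and so

$$\frac{f'(t)}{f(t)}=\Big(\frac{r(c)}{m(c)}-\frac1{1+c}\Big)\frac{2R}{(R-t)^2}\quad\text{for almost all }t\in(-R,R).$$

The right side is a real rational function of $t$ with at most three non-real poles, counted with multiplicity. The functions obtained for different $R$ agree almost everywhere on an interval, so they are one and the same function $g$.

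The function $f$ is positive, convex and Lipschitz, and $f(t)/|t|\to\|b'\|$ as $t\to\pm\infty$. Hence $g$ is bounded on $\mathbb R$ and $tg(t)\to1$. It follows that $g$ has no real pole and exactly one conjugate pair $t_0\pm i\sigma$ of simple poles. Integration gives

$$f(t)=C\sqrt{(t-t_0)^2+\sigma^2}\;\exp\Big(\kappa\arctan\frac{t-t_0}{\sigma}\Big)$$

for constants $C,\kappa$. The two limits of $f(t)/|t|$ agree only if $\kappa=0$. Then $f^2$ is a quadratic polynomial, and the plane is Euclidean. ∎

Let $A=\operatorname{diag}(1,2,\dots,d)$. For a symmetric matrix $M$ we write $M(v)=v\cdot Mv$.

**Lemma 4.6** *Let $d\ge3$ and suppose that $K$ is not an ellipsoid. Then there is an invertible matrix $L$ such that the only symmetric matrices $M,M'$ with*

$$M(v)\,\|LAv\|\ge M'(v)\,\|Lv\|\ \text{ for all }v\in\mathbb R^d,\qquad\operatorname{tr}M\le\operatorname{tr}(M'A^{-1})\tag{8}$$

*are $M=M'=0$.*

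**Proof:** The set of matrices $L$ for which (8) has a nonzero solution is closed, as one sees by normalizing $(M,M')$ and passing to a convergent subsequence. Invertible matrices are dense. It therefore suffices to find one matrix $L$, possibly singular, with no nonzero solution.

By the Jordan–von Neumann theorem [5], a norm that is Euclidean on every two-dimensional subspace is Euclidean. So there is a plane on which $\|\cdot\|$ is not Euclidean. Choose $p,q$ in this plane as in Lemma 4.5, and put

$$s_j(v)=\sum_{i=1}^di^{\,j}v_i,\qquad Lv=s_0(v)\,p+s_1(v)\,q.$$

Then $LAv=s_1(v)p+s_2(v)q$. Let $M,M'$ satisfy (8). Inserting the $i$-th unit vector gives $iM_{ii}\ge M'_{ii}$. The trace condition then forces

$$iM_{ii}=M'_{ii}\quad\text{for all }i.\tag{9}$$

Fix a set $J$ of three indices. By the Vandermonde determinant, $(s_0,s_1,s_2)$ are coordinates on the coordinate subspace $\mathbb R^J$. Let $v(c,\tau)\in\mathbb R^J$ have the coordinates $(1,c,c^2+\tau)$. For $i\in J$, the vector $v(i,0)$ is the $i$-th unit vector. For $c>0$ and $\tau\in\mathbb R$, condition (8) reads

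$$F(c,\tau):=c\,M(v(c,\tau))\,\eta(c+\tau/c)-M'(v(c,\tau))\,\eta(c)\ \ge0.$$

Put $m(c)=M(v(c,0))$. The polynomial $c\,m(c)-M'(v(c,0))$ has degree at most five and is nonnegative on $(0,\infty)$. By (9) it vanishes at the three points of $J$. These are multiple zeros, so the polynomial is zero. Therefore $\deg m\le3$ and $F(c,0)=0$.

Thus $F(c,\cdot)$ has a minimum at $\tau=0$. Differentiating there, for every $c$ at which $\eta$ is differentiable, gives (7) with the polynomial

$$r(c)=\partial_\tau\big[M'(v(c,\tau))-c\,M(v(c,\tau))\big]_{\tau=0}.$$

By the choice of $p,q$ we conclude that $m=0$.

So both quadratic forms vanish on the curve $v(c,0)$. On $\mathbb R^J$ they are therefore multiples of $s_0s_2-s_1^2$, with factors $\kappa$ and $\kappa'$, say. Now

$$F(c,\tau)=\tau\big(c\kappa\,\eta(c+\tau/c)-\kappa'\eta(c)\big)\ge0$$

for both signs of $\tau$. Hence $c\kappa=\kappa'$ for all $c>0$, and $\kappa=\kappa'=0$. Every pair of indices lies in some $J$, so $M=M'=0$. ∎

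**Proposition 4.7** *Let $d\ge3$ and suppose that $K$ is not an ellipsoid. Then there are designs $\mu\ne\mu'$ with positive continuous densities such that $T_\mu E$ and $T_{\mu'}E$ are translates of each other. If $E$ is centrally symmetric, the two regions are equal.*

**Proof:** Take $L$ from Lemma 4.6. Let $\mathcal C$ be the convex cone of all pairs

$$\Big(\int\frac{vv^\top}{\|Lv\|}\,d\omega,\ \int\frac{vv^\top}{\|LAv\|}\,d\omega\Big),$$

where $\omega$ has an even, positive, continuous density on the sphere.

Suppose that $(\mathrm I,A^{-1})\notin\mathcal C$. Then separation gives symmetric matrices $(M,M')\ne(0,0)$ with

$$\operatorname{tr}(MP)-\operatorname{tr}(M'P')\ \ge\ \operatorname{tr}M-\operatorname{tr}(M'A^{-1})\quad\text{for all }(P,P')\in\mathcal C.$$

As $\mathcal C$ is a cone, the left side is nonnegative and the right side is nonpositive. Concentrating $\omega$ near a pair $\pm v$ yields (8), a contradiction. So some $\omega$ produces the pair $(\mathrm I,A^{-1})$.

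Let $Z$ be the image under $L^{-\top}$ of the zonoid generated by $\omega$. Its generating measure $\nu$ has a positive continuous density, and $\int g\,d\nu=\int g(L^{-\top}v)\,d\omega$ for even continuous $g$ homogeneous of degree one. For $S=LL^\top$ and $S'=LAL^\top$ we obtain

$$N(S)=L^{-\top}L^{-1}=S^{-1},\qquad N(S')=L^{-\top}A^{-1}L^{-1}=S'^{-1}.$$

These are non-proportional solutions of (2), both with $\lambda=1$, and Lemma 3.1 gives the designs. If $E$ has center $\beta$, then by (1) both regions have center $\beta$. ∎

This completes the proof of Theorem 4.1.

### 4.3 Smooth Marrow Regions

So far the data were assumed to be of the form $PR(E)$. If SMR is smooth, this is automatic.

**Lemma 4.8** *If SMR is a smooth convex body $E$, then the design has full support and the data are $PR(E)$.*

**Proof:** Let $x\in\mathcal X$, and choose $\beta\in E$ with $x\cdot\beta=h_E(x)$. Take $\beta_n\notin E$ with $\beta_n\to\beta$. Each $\beta_n$ violates a constraint at some $x^{(n)}\in\operatorname{supp}\mu$. Put $\varepsilon_n=1$ if it is the upper constraint and $\varepsilon_n=-1$ otherwise. Since $E$ satisfies all constraints,

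$$\varepsilon_nx^{(n)}\cdot\beta_n>h_E(\varepsilon_nx^{(n)}).$$

Every accumulation point of $\varepsilon_nx^{(n)}/|x^{(n)}|$ is therefore an outer normal at $\beta$, and so equals $x/|x|$. Comparing first coordinates, we find that $\varepsilon_n=1$ eventually and $x^{(n)}\to x$. Thus $x\in\operatorname{supp}\mu$ and, by continuity, $\overline m(x)\le x\cdot\beta=h_E(x)$. The reverse inequality holds because $E=SMR$. The lower bound is treated in the same way. ∎

**Corollary 4.9** *Let $E$ be a smooth convex body.*

*(i) For $d=2$, the condition $SMR=E$ and the shape of SCR determine the design and the data. Every smooth, strictly convex, centrally symmetric shape occurs.*

*(ii) For $d\ge3$ and centrally symmetric $E$, the condition $SMR=E$ and the region SCR always determine the design among diffuse designs if and only if $E$ is an ellipsoid.*

**Proof:** A Minkowski sum with a smooth summand is smooth, so $K$ is smooth. Uniqueness in (i) follows from Lemma 4.8 and Proposition 4.3. For existence, a smooth planar zonoid has a generating measure of full support, so the design from Section 3 has full support and gives $SMR=E$. Part (ii) follows from Lemma 4.8 and Propositions 4.4 and 4.7. ∎

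## 5 Repeated Estimation and Prediction

We now iterate $T_\mu=SCR\circ PR$. Convergence is a standard application of Perron–Frobenius theory; for rotation equivariant maps of convex bodies, iterations of this kind are studied in [7]. The new point is the correspondence in Theorem 5.2.

**Proposition 5.1** *Let $\mu$ be diffuse, or let $d=2$ and let $\mu$ have at least three support points. Then there are $\rho>1$ and a centered zonoid $Z_\mu$ with interior points and $T_\mu Z_\mu=\rho Z_\mu$, such that for every convex body $E$*

$$\rho^{-n}\,T_\mu^nE\longrightarrow\alpha(E)\,Z_\mu\qquad\text{with }\alpha(E)>0.$$

**Proof:** Consider the self-adjoint Hilbert–Schmidt operator

$$(Hf)(x)=\int|x\cdot\Sigma^{-1}y|\,f(y)\,d\mu(y)$$

on $L^2(\mu)$. Its kernel does not vanish almost everywhere on any product $B\times B^c$ with $0<\mu(B)<1$. Otherwise $\mu$ would be carried by two proper, $\Sigma^{-1}$-orthogonal subspaces, contrary to the assumption. Jentzsch's theorem [16, Section V.6] states that, for such a nonnegative kernel, the operator norm $\rho$ is a simple eigenvalue with an almost everywhere positive unit eigenfunction $\varphi$.

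Suppose that $Hf=-\rho f$ for a unit vector $f$. Then equality holds in $\rho=-\langle f,Hf\rangle\le\langle|f|,H|f|\rangle\le\rho$. So the kernel vanishes almost everywhere on $\{f>0\}^2$ and on $\{f<0\}^2$. This is impossible, because the kernel is continuous and positive on the diagonal. Hence $\rho^{-n}H^nf\to\langle f,\varphi\rangle\varphi$ for all $f$.

Let $w=\|\cdot\|$, and let $\beta$ be the center of $T_\mu E$. By (1) and induction, $T_\mu^nE=\beta+Z[H^{n-1}w]$. Once we know that $\rho>1$, the assertions follow with $Z_\mu=Z[\varphi]/\rho$ and $\alpha(E)=\langle w,\varphi\rangle$.

For $f_u(x)=|u\cdot x|$ we have $Hf_u\ge f_u$, because $u\cdot x=\int(x\cdot\Sigma^{-1}y)(u\cdot y)\,d\mu(y)$. Pairing with $\varphi$ gives $\rho\ge1$. If $\rho=1$, then $Hf_u=f_u$ for all $u$, so all $f_u$ with $u\ne0$ are positive multiples of each other on the support. But at a given support point some of them vanish and others do not. ∎

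We call the shape of $Z_\mu$ the **limit shape** of the design. It does not depend on the starting region.

**Theorem 5.2**

*(i) In every dimension, the limit shapes of diffuse designs are exactly the shapes of strictly convex zonoids.*

*(ii) For $d=2$, two designs with at least three support points and the same limit shape are equal.*

*In particular, for one covariate the limit shape is a bijection from the atomless distributions with finite variance onto the shapes of strictly convex, centrally symmetric bodies.*

**Proof:** (i) For diffuse $\mu$, the zonoid $Z_\mu=T_\mu Z_\mu/\rho$ is strictly convex. Conversely, let $Z$ be a centered, strictly convex zonoid. Theorem 4.1 with $E=Z$ gives a diffuse design for which $T_\mu Z$ is a multiple of $Z$. Its limit shape is that of $Z$.

(ii) Suppose that $\mu\ne\mu'$ have the same limit shape, and put $Z=Z_\mu$. Both $T_\mu Z$ and $T_{\mu'}Z$ are multiples of $Z$. Lemma 4.2 with $E=K=Z$ gives $\ell\in Z$ with $h_Z(x)=|\ell\cdot x|$ almost everywhere. In particular $\ell\ne0$. Then

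$$\rho\,h_Z(\Sigma\ell)=\int|\ell\cdot x|\,h_Z(x)\,d\mu=\ell\cdot\Sigma\ell\le h_Z(\Sigma\ell),$$

which contradicts $\rho>1$. ∎

**Example 1** *The limit shape of a diffuse design is an ellipsoid if and only if the covariates have a $t$-distribution with three degrees of freedom, with arbitrary location and scatter.*

To see this, let $h_Z(x)=(x\cdot Qx)^{1/2}$, and let $\mu$ have a density proportional to $(x\cdot Qx)^{-(d+2)/2}$ on $\mathcal X$. As $Q$ varies, these are exactly the distributions named. By central projection, $\int f\,d\mu$ is a constant times the spherical integral of $f(Q^{-1/2}\theta)$, for even $f$ homogeneous of degree two. Hence $\Sigma$ is proportional to $Q^{-1}$. The support function of $T_\mu Z$ is then proportional to $\int|u\cdot Q^{1/2}\theta|\,d\theta$, and thus to $h_Z(u)$. Proposition 4.4 excludes all other diffuse designs.

**Remark 5.1** The assumption of three support points is needed. For $d=2$ and two support points, least squares interpolates, so $T_\mu$ does not depend on the two probabilities.

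## 6 How Independent Are SMR and SCR?

Let $d=2$. For a smooth SMR, Corollary 4.9 leaves great freedom for the shape of SCR, but the shape then fixes its size and position. We now allow an arbitrarily small error, as in [18, Proposition 4.3]. That proposition starts from a pair already known to occur. The following condition refers only to the two sets.

**Definition 3** *A pair $(E,Z)$ is **approximately attainable** if there is a sequence of designs and data with $SMR\to E$ and $SCR\to Z$.*

We use an inequality of Chalmers and Lewicki [3]; see also [4, Theorems 1.1 and 2.4]. If $u_1,\dots,u_n\in\mathbb R^2$ satisfy $\sum u_iu_i^\top=\mathrm I$ and $t_i\ge0$, then

$$\sum_{i,j}t_it_j\,|u_i\cdot u_j|\le\frac43\sum_it_i^2.$$

Take an i.i.d. sample $x^{(1)},\dots,x^{(n)}$ from a design as in Proposition 5.1, with empirical moment matrix $\Sigma_n$. Put $u_i=(n\Sigma_n)^{-1/2}x^{(i)}$ and $t_i=n^{-1/2}\varphi(x^{(i)})$, and drop the terms with $i=j$. The laws of large numbers for means and U-statistics give

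$$\rho=\langle\varphi,H\varphi\rangle\le\tfrac43.\tag{10}$$

**Theorem 6.1** *Let $Z=-Z$ and $E$ be planar convex bodies with $E\subseteq\frac34Z$. Then $(E,Z)$ is approximately attainable. If $Z$ is a regular hexagon and $c>\frac34$, then $(cZ,Z)$ is not.*

**Proof:** The approximately attainable pairs form a closed set. Approximating $Z$ from outside, we may assume that its generating measure has a positive continuous density. Section 3, applied with $Z$ in both roles, gives an atomless design of full support with $T_\mu(Z/\rho)=Z$. By (10), $E\subseteq Z/\rho$.

We now narrow the intervals on a small set, following the idea of [18, Proposition 4.3]. Let $x^{(1)},x^{(2)},\dots$ be distinct and dense in $\mathcal X$. Choose continuous functions $\chi_n$ with values in $[0,1]$ that equal one at the first $n$ points and satisfy $\mu(\chi_n>0)<1/n$. Consider the data

$$\chi_n\,PR(E)+(1-\chi_n)\,PR(Z/\rho).$$

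They converge to $PR(Z/\rho)$ in $L^2(\mu)$, so $SCR\to Z$ by (1). Their SMR contains $E$ and lies in the polygon cut out by the constraints of $PR(E)$ at the first $n$ points. These polygons decrease to $E$, so $SMR\to E$.

For the second statement write $Z=\sum_{j=1}^3[-g_j,g_j]$, with unit vectors $g_j$ at angles of $120^\circ$. The vertices of $Z$ are $\pm2g_j$. If $\psi$ is the norm with unit ball $Z$, the generating measure $\nu$ of $Z$ therefore satisfies $\int\psi\,d\nu=\frac32$.

Suppose that $SMR_n\to cZ$ and $SCR_n\to Z$, with designs $\mu_n$, and let $0<c'<c$. Eventually $SMR_n\supseteq c'Z$, so the half width of the data is at least $c'h_Z$. Let $\nu_n$ generate the centered translate of $SCR_n$. By (1),

$$2=\int x\cdot\Sigma_{\mu_n}^{-1}x\,d\mu_n\le\int h_Z(x)\,\psi(\Sigma_{\mu_n}^{-1}x)\,d\mu_n\le\frac1{c'}\int\psi\,d\nu_n\longrightarrow\frac3{2c'}.$$

Hence $c'\le\frac34$ for all $c'<c$, and so $c\le\frac34$. ∎

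The last estimate adapts the trace argument familiar from projection constants, where the value $\frac43$ for the hexagon goes back to Grünbaum [11].

## 7 Concluding Remarks

The difference between SMR and SCR carries information about the design. With one covariate and a smooth marrow region it determines the design, which is recovered by solving (2) and inserting the solution into (3). With several covariates and diffuse designs, recovery from the shape of $T_\mu E$ is always possible exactly when the half width of the predicted intervals is a Euclidean norm.

Three questions remain open here. For $d\ge3$ we have described all limit shapes of diffuse designs, but have shown that the limit shape determines the design only when it is an ellipsoid. For bodies $E$ without a center of symmetry, the two regions in Proposition 4.7 may differ by a translation, and we have not studied what their position reveals. Finally, all results concern population quantities, and the stability of the reconstruction under sampling error has not been addressed.
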